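# Halving the Cost of Non-Preemption in Multiple-Processor Multitask Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online minimization of total response time on $N$ identical machines. Jobs consist of preemptive and non-preemptive tasks, and each job uses one machine at a time. Let $\alpha$ be the largest job workload and $\beta$ the longest non-preemptive task, both divided by the smallest job workload. The best known competitive ratio is $\ln\alpha+\beta+1$, attained by Modified SRPT.

For each $\varepsilon\in(0,1/2]$ we give a randomized algorithm whose ratio against an oblivious adversary is
$$\kappa_N\ln\alpha+(\tfrac12+\varepsilon)\beta+O\big(\varepsilon^{-1}\log(2+\beta)\big),$$
where $\kappa_N=1/\big(N\ln\frac N{N-1}\big)<1$ and $\kappa_1=0$. It needs no advance information about the jobs, and the bound still holds when $\alpha$ and $\beta$ are measured against the *average* workload. For fixed $N\ge2$, $\beta\ge1$ and $\alpha\ge N\beta$, we show that no online algorithm improves on $\kappa_N\ln\alpha+\beta/2$ by more than a factor $1+1/N$, up to lower-order terms. If $\alpha$ also exceeds a fixed polynomial in $N\beta$, work-conserving algorithms need $\kappa_N\ln\alpha+\beta$, up to lower-order terms, so the gain requires idling. When $\beta$ is known and $\log\alpha=o(\beta)$, we obtain ratio $(1+1/N+o(1))\beta/2$ deterministically.

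## 1 Introduction

The response time of a job is the time between its release and its completion. On one preemptive machine, the *shortest remaining processing time* (SRPT) rule minimizes the total response time [4]. On several machines SRPT is $O(\log\alpha)$-competitive, and this order is optimal [3].

Many jobs, however, can be interrupted only at certain points. Li and Shroff [1] model them as collections of tasks, some of which must run to completion once started. Their Modified SRPT algorithm (M-SRPT) follows SRPT whenever the running tasks allow it. They prove a competitive ratio of $O(\log\alpha+\beta)$, stated as $4\log\alpha+2\beta+8$. The term $\beta$ pays for short jobs that arrive just after long tasks have started on every machine. This paper asks: *how much of this price is unavoidable?*

**Related Work.** The best bound we know of is $\ln\alpha+\beta+1$, proved by Li [2] for the same algorithm under the name NP-SRPT. Both [1] and [2] state a lower bound of order $\log\alpha+\beta$ for constant $N$. For general $N$ they state $\Omega(\log\alpha+\beta^{1-\varepsilon})$ for work-conserving algorithms.

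For non-preemptive single-task jobs on one machine, Bunde [5] shows that the optimal deterministic ratio is $(\alpha+1)/2$. Geng, Sun, Yang and Zhang [6] obtain the tight randomized ratio $\Theta(\sqrt{n/N})$ for single-task jobs when their number $n$ is known. They delay each large job by a random amount of the idle time left by the small jobs. They also bound the loss of non-preemptive shortest-job-first by $O(n)$ times the largest job size.

We use several existing ideas.

- Comparing the work of jobs below a size threshold is the method of [3, 10, 1].
- Our counting lemma is an integer refinement of the work-integral identity of [11], which is used in [2].
- Ordering work by the time at which a preemptive schedule has done a fixed or random fraction of it comes from completion-time scheduling [7, 8, 9].
- Our lower bound builds on the shrinking rounds and the final stream of small jobs in [3].

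**Contributions.** All ratios below are for jobs that use one machine at a time.

- Our main result, Theorem 1, is a randomized algorithm that lowers the coefficient of $\beta$ from $1$ to $1/2+\varepsilon$ and that of $\ln\alpha$ from $1$ to $\kappa_N$. It also replaces the smallest workload by the average workload, which can improve the bound by an unbounded factor. Its lower-order term is larger than that of [2], so the improvement is for large $\alpha$ or $\beta$.
- Theorem 6 gives a deterministic algorithm with coefficient $(1+1/N)/2$ on $\beta$. It must know $\beta$, and its dependence on $\log\alpha$ is worse.
- Theorem 7 gives lower bounds for $\beta\ge1$. Every randomized algorithm has ratio at least $\beta/4$, for every $N$. For $\alpha\ge N\beta$, the leading terms of Theorem 1 and the $\beta$-term of Theorem 6 are optimal within a factor $1+1/N$.
- For $N\ge2$ and $\alpha$ polynomially large in $N\beta$, Proposition 5 and Theorem 7 determine the ratio of M-SRPT, and the best ratio of any work-conserving algorithm. Both are $\kappa_N\ln\alpha+\beta$ up to an additive $O(\log(N\beta+N\ln\alpha))$.

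Section 2 fixes the model and Section 3 describes the obstacles. Section 4 contains the algorithms, their analysis and the lower bounds. Section 5 concludes. The proof of Theorem 6 is in Appendix A.

## 2 Model and preliminaries

**Model.** There are $N$ unit-speed machines and $n$ jobs. Job $j$ and its tasks are revealed at time $r_j$. Its workload $p_j>0$ is the total length of its tasks. A non-preemptive task runs without interruption on one machine. At all other points a job may be interrupted and later resumed on any machine. If job $j$ finishes its last task at time $C_j$, the cost is $F=\sum_j(C_j-r_j)$. Our algorithms process the tasks of a job in an arbitrary fixed order, so precedence constraints within a job are allowed.

A job uses at most one machine at a time. Hence the optimal offline cost $F^*$ is at least $P=\sum_jp_j$. The competitive analyses in [1, 2] also rely on this inequality. If tasks of one job may run simultaneously, our absolute bound (2) still holds, but one only has $P\le NF^*$.

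**Definition (Competitive ratio).** An online algorithm is *$c$-competitive* on a class of instances if $\mathbb E[F]\le cF^*$ for each instance in the class. The instance does not depend on the algorithm's random choices.

**Definition (Work-conserving algorithm).** An algorithm is *work-conserving* if no machine idles while some released, unfinished job is not being processed.

### 2.1 Notations

| Symbol | Meaning |
|---|---|
| $p_{\min},\ p_{\max},\ \bar p=P/n$ | smallest, largest and average workload |
| $\eta$ | length of the longest non-preemptive task ($0$ if there is none) |
| $\eta(t)$ | the same, among jobs released by time $t$ |
| $\alpha,\ \beta$ | $p_{\max}/p_{\min}$ and $\eta/p_{\min}$ |
| $\bar\alpha,\ \bar\beta$ | $p_{\max}/\bar p\le\alpha$ and $\eta/\bar p\le\beta$ |
| $\mathcal I(\alpha,\beta)$ | instances with workloads in $[1,\alpha]$ and non-preemptive tasks of length at most $\beta$ |
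| $A_x[s,t]$ | total workload of the jobs with $p_j\le x$ released in $[s,t]$ |

The constant $\kappa_N$ increases with $N$, from $\kappa_1=0$ and $\kappa_2=1/\ln4\approx0.72$ towards $1$. A job is *$x$-small* when its remaining workload is at most $x$.

Our benchmark is fully preemptive SRPT on one machine of speed $N$. That machine can imitate any $N$-machine schedule, so by the optimality of SRPT [4] its cost $F^\circ$ is at most $F^*$. Let $n^\circ(t)$ be its number of unfinished jobs, and $W^\circ_x(t)$ the remaining work of its $x$-small jobs. For $s\le t$,
$$W_x^\circ(t)\ge A_x[s,t]-N(t-s).\tag{1}$$
We also use the fact that, in any schedule, all $N$ machines are busy for a total time of at most $P/N$.

## 3 Challenges in reducing the blocking term

Suppose that a machine runs tasks of length $\eta$ back to back. An arrival at a random phase waits $\eta/2$ on average, while a well-timed arrival waits almost $\eta$. It is therefore natural to randomize the phase by idling.

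There are two obstacles. First, capacity lost at full load is never recovered, so we cannot draw a new delay for each task. Second, a single initial delay does not last, because a burst of short jobs served greedily makes the machines finish together again.

We therefore first build a deterministic plan in which much shorter jobs may interrupt a task. We then remove these interruptions with one random number. The rounding errors have mean zero, and the delay needed to absorb them does not accumulate.

## 4 Algorithms and Competitive Ratio Analysis

Fix $\varepsilon\in(0,1/2]$. In the *plan*, each machine holds a stack of *pieces* and works on the top one. A piece is a consecutive portion of one job. A released, unfinished job with no piece on a stack is *waiting*. It is *fresh* if it has never had a piece. An *event* is a time at which a job is released or a piece finishes. The state at an event means the state after the following steps.

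> **Algorithm 1: Rounded SRPT (R-SRPT).**
>
> *Planning.* At each event:
>
> 1. Remove the finished pieces. Also remove every *flexible* piece (see Step 2), and define its length to be the work it has received.
> 2. While some stack is empty and some job waits, take the waiting job with the least remaining workload $y$ and place a piece of it on that stack. If $y\le\eta(t)$, the piece is the whole remaining job. Otherwise it is what remains of the job's next task, and it is called flexible if that task is preemptive.
> 3. While the smallest fresh waiting job has workload at most $\varepsilon q$, where $q$ is the full length of some non-flexible top piece, place that whole job on top of that piece. The new piece is a *guest*.
>
> *Execution.* Draw one $U$ uniformly from $[0,1)$, and let $H(t)=\eta(t)/(1-\varepsilon)$. For a piece $k$ of length $q_k$, let $a_k$ be the time at which it is on top and has received exactly $Uq_k$ work in the plan. For each piece $l$ beneath $k$, let $f_l$ be the fraction of $l$ that is done when $k$ is placed. Run $k$ on its machine during $[s_k,s_k+q_k)$, where
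> $$s_k=a_k-Uq_k+UH(a_k)+d_k,\qquad d_k=\sum_{l\text{ beneath }k}q_l\big(\mathbf 1[U<f_l]-f_l\big).$$

Ties are broken by a fixed rule, so the plan does not depend on $U$. Let $w_x(t)$ be the number of $x$-small waiting jobs in the plan, and $W_x(t)$ their remaining work. The plan has three basic properties.

- **(P1)** If a job waits, every machine is busy.
- **(P2)** A flexible piece is alone on its stack. Any other piece has length at most $\eta(t)$, and a guest is at most $\varepsilon$ times as long as the piece under it. So a stack of non-flexible pieces has total length at most $H(t)\le2\eta$.
- **(P3)** At an event, $w_x$ grows by at most the number of jobs with $p_j\le x$ released at that event. Indeed, each job that resumes waiting empties a stack, and Step 2 refills empty stacks with the smallest waiting jobs.

### 4.1 Performance Analysis

**Theorem 1.** *For every $N\ge1$, every $\varepsilon\in(0,1/2]$ and every instance, R-SRPT satisfies*
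$$\mathbb E[F]\le F^\circ+\Big(\frac12+\varepsilon\Big)n\eta+\Big(\kappa_N\ln\bar\alpha+\frac{25+7\log_2(1+\bar\beta)}{\varepsilon}\Big)P.\tag{2}$$
*Consequently,*
$$\frac{\mathbb E[F]}{F^*}\le\kappa_N\ln\bar\alpha+\Big(\frac12+\varepsilon\Big)\bar\beta+\frac{26+7\log_2(1+\bar\beta)}{\varepsilon},$$
*and the same bound holds with $\alpha,\beta$ in place of $\bar\alpha,\bar\beta$.*

We first compare the execution with the plan, and then compare the plan with the benchmark.

**Lemma 2.** *The execution is a feasible online schedule. In expectation, each job finishes at most $(1/2+\varepsilon)\eta$ later than in the plan.*

**Proof.** Let piece $k$ be placed at time $b_k$ and removed at time $e_k$. Then
$$b_k\le a_k-Uq_k,\qquad a_k+(1-U)q_k\le e_k.\tag{3}$$

*The execution is online.* Each term of $d_k$ is at least $-Uq_l$. If $k$ is not flexible, (P2) therefore gives $s_k\ge a_k$, and $s_k$ is known at time $a_k$. If $k$ is flexible, no event lies in $(b_k,e_k)$, so $k$ runs during $[b_k+UH(b_k),\,e_k+UH(b_k))$. Both endpoints are known by the time they are reached. In either case $s_k\ge b_k$, so release times are respected.

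*Pieces on one machine do not overlap.* Fix a machine. Let $\Delta(t)$ be the total length of its pieces $l$ with $a_l<t$, minus the work it has done in the plan by time $t$. At $t=a_k$, pieces already removed or not yet placed contribute $0$. Piece $k$ contributes $-Uq_k$. A piece $l$ beneath $k$ has $a_l<a_k$ exactly when $U<f_l$, so these pieces contribute $d_k$. Thus
$$s_k=a_k+UH(a_k)+\Delta(a_k).$$
Distinct pieces on this machine have distinct times $a_k$. If $a_k<a_{k'}$, then $\Delta(a_{k'})\ge\Delta(a_k)+q_k-(a_{k'}-a_k)$. Since $H$ is nondecreasing, $s_{k'}\ge s_k+q_k$.

*Pieces of one job run in order.* A guest is the only piece of its job. So if $k$ precedes $k'$ in a job, both are bottom pieces and $d_k=d_{k'}=0$. By (3),
$$s_k+q_k\le e_k+UH(a_k)\le b_{k'}+UH(a_{k'})\le s_{k'}.$$
Each non-preemptive task lies inside one piece, so the schedule is feasible.

*Expected delay.* If $k$ is the last piece of a job, (3) gives $s_k+q_k\le e_k+U\eta/(1-\varepsilon)+d_k$. The fractions $f_l$ do not depend on $U$, so $\mathbb E[d_k]=0$. Finally, $1/(2(1-\varepsilon))\le1/2+\varepsilon$. ∎

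Call a piece $x$-small if its job was $x$-small when the piece was placed. An *$x$-congested interval* is a maximal interval on which $w_x>N$.

**Lemma 3.** *The following hold in the plan for all $x>0$ and all $t$.*

*(a) If $x\ge\eta$, then $W_x(t)\le W_x^\circ(t)+N(x+2\eta)$.*

*(b) Every piece placed during an $x$-congested interval is $x$-small. During that interval, each machine spends at most $2x/\varepsilon$ time on pieces placed before it.*

*(c) $W_x(t)\le W^\circ_x(t)+3Nx/\varepsilon$.*

**Proof.** We start with a general estimate. Let $s\le t$ be an event. Suppose that during $[s,t]$ all machines are busy, every piece placed is $x$-small, and each machine spends at most $b$ time on pieces placed before $s$.

A job that is waiting and $x$-small at some point of $[s,t]$, possibly between two steps of an event, is of one of three kinds:

- it was waiting and $x$-small just before $s$;
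- it returns from one of the at most $N$ bottom pieces placed before $s$;
- it is released in $[s,t]$ with workload at most $x$.

These jobs bring at most $(w_x(s^-)+N)x+A_x[s,t]$ work. At least $N(t-s)-Nb$ of this work is done by time $t$. By (1),
$$W_x(t)\le W_x^\circ(t)+(w_x(s^-)+N)x+Nb.\tag{4}$$

(a) We may assume $w_x(t)>0$. Let $s$ start the maximal interval containing $t$ on which $w_x>0$. In this interval Step 2 places only $x$-small pieces. Guests have length at most $\varepsilon\eta\le x$. Earlier flexible pieces are removed at $s$, so (P2) lets us take $b=2\eta$ in (4), with $w_x(s^-)=0$.

(b) Step 2 again places only $x$-small pieces. Call a non-flexible piece *long* if its length exceeds $x/\varepsilon$. Consider an event $u$ in the congested interval. If no stack contains a long piece, every guest placed at $u$ has length at most $x$.

Suppose instead that some stack contains a long piece. Its bottom piece is then long too. When that bottom piece was placed, at some time $u_0$, we had $w_x(u_0)=0$ and $\eta(u_0)>x$. Let $u_1\in(u_0,u]$ start the maximal interval containing $u$ on which $w_x>0$. Every job chosen by Step 2 in $[u_1,u]$ is $x$-small, so it is placed whole and never waits again. Guests never wait again either.

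Hence every non-fresh $x$-small job waiting at $u$ held a bottom piece just before $u_1$. There are at most $N$ such jobs. Since $w_x(u)>N$, a fresh $x$-small job still waits after Step 3. It follows that all guests placed at $u$ are $x$-small and that no long piece is on top.

So no long piece runs during the interval. The earlier pieces on one stack that are neither flexible nor long have total length at most $(x/\varepsilon)/(1-\varepsilon)\le2x/\varepsilon$.

(c) Outside congested intervals, $W_x\le Nx$. Inside one, (b) and (4) give $W_x-W_x^\circ\le2Nx+2Nx/\varepsilon\le3Nx/\varepsilon$. ∎

The next lemma turns workload bounds into job counts. The constant $\kappa_N$ comes from the fact that the counts are integers.

**Lemma 4.** *(a) Take a list of $w$ positive numbers. Let $w_x$ and $W_x$ be the count and the sum of those that are at most $x$. Fix $t$ and put $g=(w-n^\circ(t))^+$. There are values $x_1\le\dots\le x_g$, each occurring in the list, such that for all $k\le g$,*
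$$w_{x_k}\ge k,\qquad x_1+\dots+x_k\le W_{x_k}-W^\circ_{x_k}(t).$$

*(b) Let $b\ge0$ and $0<z\le p_{\max}$. Suppose that $z\le y_1\le\dots\le y_g\le p_{\max}$ and $y_1+\dots+y_k\le N(y_k+b)$ for all $k$. Then*
$$g\le\lceil N(1+b/z)\rceil+N\kappa_N\ln(p_{\max}/z).$$

**Proof.** (a) Let $d(x)$ be $w_x$ minus the number of unfinished $x$-small jobs in the benchmark at time $t$. This integer-valued function starts at $0$ and ends at $w-n^\circ(t)$. It satisfies
$$W_x-W_x^\circ(t)=x\,d(x)-\int_0^xd(u)\,du.$$
Put $x_k=\min\{x:d(x)\ge k\}$. Then $x_k$ occurs in the list and $w_{x_k}\ge k$. For $u<x_k$ we have $d(u)\le\#\{i\le k:x_i\le u\}$. So at $x=x_k$ the right side above is at least $kx_k-\sum_{i\le k}(x_k-x_i)=\sum_{i\le k}x_i$.

(b) Put $Z_k=y_1+\dots+y_k-Nb$ and $k_0=\lceil N(1+b/z)\rceil$, and assume $g>k_0$. Since $Z_k\le Ny_k$, we have $Z_{k-1}=Z_k-y_k\le(1-1/N)Z_k$. Therefore
$$Nz\le Z_{k_0}\le(1-1/N)^{g-k_0}Np_{\max}.$$
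This is impossible for $N=1$. For $N\ge2$ it gives the claim. ∎

**Proof of Theorem 1.** In the plan, an unfinished job is running, covered by a guest, or waiting. Running jobs contribute $P$ to the cost.

*Covered jobs.* A guest $j$ runs for time $p_j$ and has at most $\log_2(\eta/p_j)$ pieces beneath it. By Jensen's inequality with weights $p_j/P$, covered jobs contribute at most
$$\sum_jp_j\log_2(1+\eta/p_j)\le P\log_2(1+\bar\beta).$$

*Waiting jobs.* At each time $t$, apply Lemma 4(a) to the remaining workloads of the $w(t)$ waiting jobs. Let $z=\max(\eta,\bar p)$. By Lemma 3(a) and Lemma 4(b) with $b=2\eta$, at most $3N+N\kappa_N\ln\bar\alpha$ of the $x_k$ exceed $z$. Define
$$\nu_x(t)=\#\{k>N:\ x/2<x_k\le x\}.$$
Then
$$w(t)\le n^\circ(t)+N(4+\kappa_N\ln\bar\alpha)+\sum_{i\ge0}\nu_{z/2^i}(t).\tag{5}$$

We bound $\int\nu_x\,dt$ in two ways. Lemmas 3(c) and 4(a) give $\nu_x\cdot x/2\le3Nx/\varepsilon$, so $\nu_x\le6N/\varepsilon$. By (P1), some job waits for a total time of at most $P/N$. Hence
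$$\int\nu_x\,dt\le6P/\varepsilon.\tag{6}$$

Next, $\nu_x\le(w_x-N)^+$, so $\nu_x$ vanishes outside $x$-congested intervals. Take one such interval. Let $a$ jobs of workload at most $x$ be released in it, and let $y$ be the work done in it on $x$-small pieces. By (P3), $\nu_x\le a$ throughout. By Lemma 3(b), the interval has length at most $2x/\varepsilon+y/N$. Its contribution is therefore at most
$$\min(a,\,6N/\varepsilon)\,(2x/\varepsilon+y/N)\le(2ax+6y)/\varepsilon.$$
Over all these intervals, the values $a$ sum to at most $n$, and the values $y$ to at most $nx$. Thus
$$\int\nu_x\,dt\le8nx/\varepsilon.\tag{7}$$

Use (6) for the at most $1+\log_2(1+\bar\beta)$ values $z/2^i$ above $\bar p$. Use (7) for the other values, whose sum is at most $2\bar p$. Integrating (5) over the times with $w(t)>0$ shows that waiting jobs contribute at most
$$F^\circ+\Big(4+\kappa_N\ln\bar\alpha+\frac{22+6\log_2(1+\bar\beta)}{\varepsilon}\Big)P.$$

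Adding the three contributions, and using $\varepsilon\le1/2$ and Lemma 2, gives (2). The ratio follows from $n\eta=\bar\beta P$ and $F^\circ,P\le F^*$. ∎

**Remark.** With $\varepsilon=1/2$, inequality (2) says that the expected average response time exceeds that of the benchmark by $O(p_{\max})$, on every finite arrival sequence. For bounded workloads this gap does not grow with the load. The gap given in [1] for Poisson arrivals at load $\rho$ is $O(\log\frac1{1-\rho})$.

### 4.2 Deterministic algorithms

The counting lemma also sharpens the logarithmic term for M-SRPT.

**Proposition 5.** *M-SRPT is $(\kappa_N\ln\alpha+\beta+4)$-competitive.*

**Proof.** M-SRPT is the planning rule without Step 3, with Step 2 always placing what remains of the next task. Properties (P1) and (P3) still hold. The proof of Lemma 3(a), now with $b=\eta$, gives $W_x\le W_x^\circ+N(x+\eta)$ for every $x$. By (P3), no waiting job has remaining workload below $p_{\min}$. Lemma 4 with $z=p_{\min}$ gives
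$$w(t)\le n^\circ(t)+N(\beta+2+\kappa_N\ln\alpha).$$
Integrate over the times when a job waits, and add $P$ for the running jobs. ∎

On several machines, staggering the machines against each other can take the place of the random phase.

**Theorem 6.** *Let $N\ge1$, let $\alpha\ge\beta\ge1$, and let $m$ be an integer with $1\le m\le\beta$. There is a deterministic online algorithm, given $\beta$ and $m$, whose competitive ratio on $\mathcal I(\alpha,\beta)$ is at most*
$$\Big(1+\frac1N\Big)\frac\beta2+O\Big(\frac\beta m+m\log2\alpha\Big),$$
*with an absolute implied constant. For the best $m$, the error term is $O(\sqrt{\beta\log2\alpha}+\log2\alpha)$.*

The algorithm and its analysis are in Appendix A.

### 4.3 Competitive ratio lower bound

**Theorem 7.** *Let $N\ge1$ and $\alpha\ge\beta\ge1$. Put $\Lambda=2N(\beta+\ln\alpha)$ and $\delta=4\ln\Lambda+2$. Suppose that a possibly randomized algorithm, which may know $\alpha$ and $\beta$, is $c$-competitive on $\mathcal I(\alpha,\beta)$.*

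*(a) We have $c\ge\beta/4$ and $c\ge\kappa_N\ln\alpha-\delta$.*

*(b) If $\alpha\ge N\beta$, then $c\ge\frac N{N+1}\big(\kappa_N\ln\alpha+\frac\beta2\big)-\delta$.*

*(c) If $\alpha\ge N\beta$ and the algorithm is deterministic, then $c\ge\frac N{N+1}\kappa_N\ln\alpha+\frac\beta2-\delta$.*

*(d) If $N\ge2$, $\alpha\ge4\Lambda^4$ and the algorithm is work-conserving, then $c\ge\kappa_N\ln\alpha+\beta-\delta$.*

Rescale time so that workloads lie in $[1/\beta,\alpha/\beta]$ and non-preemptive tasks have length at most $1$. Call an instance *basic* if all its tasks are non-preemptive and have length $1$. For the algorithm's schedule, let $\Psi(t)$ be the number of released jobs with a task not started before $t$. Let $R(t)$ be the total remaining length of the tasks started before $t$.

**Lemma 8.** *Take a basic instance whose jobs are all released before $t$. Suppose that some schedule has at most $\ell$ unfinished jobs and no task in progress at time $t$. Then*
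$$\mathbb E[\Psi(t)+\beta R(t)]\le c(N+\ell).$$

**Proof.** Add $N$ jobs of workload $1/\beta$ at each time $t+i/\beta$, for $0\le i<L$. An offline schedule serves them on arrival and leaves its $\ell$ old jobs to the end. Its cost is at most $(N+\ell)L/\beta+O(1)$ as $L\to\infty$.

Let $u\in[t+1,t+L/\beta]$. At least $N\beta(u-t)$ new jobs have arrived by time $u$. Each of them, and each job counted by $\Psi(t)$, needs at least $1/\beta$ work not included in $R(t)$. The algorithm has only $N(u-t)-R(t)$ capacity for that work. So it has at least $\Psi(t)+\beta R(t)$ unfinished jobs at time $u$. Integrate over $u$ and let $L\to\infty$. ∎

Since the algorithm is online, the lemma also applies at any time $t$ within a longer basic instance, by discarding the releases from $t$ on.

**Proof of Theorem 7.** We may assume $c\le\beta+\ln\alpha$, so that $c(N+1)\le\Lambda$.

*The instance.* Let $y$ be a positive multiple of $N$. A *round of scale $y$* lasts $y$ time units. At its start it releases one long job with $y$ unit tasks and $(N-1)y$ short jobs with one unit task each. An offline schedule can finish the whole round by its end, by giving the long job its own machine. Alternatively, it can finish all the short jobs by the *checkpoint*, which is $(1-1/N)y$ after the start, and leave the long job untouched. So in a sequence of consecutive rounds, Lemma 8 applies with $\ell=1$ from each checkpoint to the end of its round, and with $\ell=0$ at that end.

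Let $K=\max\{0,\lfloor N\kappa_N\ln(\alpha/\Lambda^4)\rfloor\}$. Then
$$K+N\beta\le\Lambda/2,\qquad K-\tfrac12\ge N(\kappa_N\ln\alpha-\delta).\tag{8}$$
Phase one consists of $K$ rounds, of scales $y_1,\dots,y_K$. Here $y_1$ is the largest multiple of $N$ not above $\alpha/\beta$, and $y_{k+1}$ is the largest multiple of $N$ not above $(1-1/N)y_k$. If $K\ge1$, then $N\ge2$, and $y_{k+1}+N^2\ge(1-1/N)(y_k+N^2)$ gives
$$y_{K+1}\ge\frac\alpha\beta\Big(1-\frac1N\Big)^K-N^2\ge\Lambda^3-N^2\ge\frac{\Lambda^3}2+2.\tag{9}$$
Phase two consists of $M$ rounds of scale $N$. For (a) and (d) we take $M=0$. For (b) and (c) we let $M\to\infty$.

*The long jobs of phase one survive.* Let $D_k$ be the unfinished work of the short jobs of round $k\le K$ at its checkpoint. It is at most $\Psi+R$, so $\mathbb E[D_k]\le\Lambda$ by Lemma 8. Between the start of the round and its checkpoint, exactly $D_k$ capacity is not spent on these jobs. Hence any one long job receives at most $D_k+y_k/N\le D_k+y_k-y_{k+1}$ work in round $k$.

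Let $D'$ be the capacity in phase two that is not spent on phase-two jobs. It equals their unfinished work at the end, which is at most $N\Psi+R$. So $\mathbb E[D']\le N\Lambda$.

Put $D=D'+\sum_kD_k$. By (8), $\mathbb E[D]\le\Lambda^2/2$, so $D\le\Lambda^3/2$ with probability at least $1-1/\Lambda$. Telescoping shows that each long job of phase one has at least $y_{K+1}-D$ work left at the end of phase two. By (9), with probability at least $1-1/\Lambda$, all $K$ of them still have at least two units left. Thus, from the end of phase one to the end of phase two,
$$\mathbb E[\Psi(t)]\ge K(1-1/\Lambda)\ge K-\tfrac12.\tag{10}$$
Lemma 8 with $\ell=0$, together with (8), now gives the second bound in (a).

*Part (b).* Some round of phase two has expected total idle time at most $N\Lambda/M$. Let $J$ be the open interval formed by its last time unit, and let $I$ be the total idle time in $J$. A machine that has been busy for a total time $b$ contributes $\lceil b\rceil-b$ to $R$. This function is at most $1$ and has integral $1/2$ over any unit interval. Therefore
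$$\int_JR(t)\,dt\ge N/2-I.\tag{11}$$
Average Lemma 8 with $\ell=1$ over $J$, use (10), and let $M\to\infty$. This gives $c(N+1)\ge K-\frac12+N\beta/2$, and (8) yields (b).

*Part (c).* Let $I(t)\le I$ be the idle time in $J$ before $t$, and let $\hat R=\sup_JR$. The sum of $R(t)$ and all the work done by time $t$ is an integer. Hence on $J$ the nonnegative quantity $\hat R-R(t)+I(t)$ is congruent, modulo $1$, to $Nt$ plus a constant. Its average over $J$ is therefore at least $1/2$. By (11), $\hat R\ge(N+1)/2-2I$. Applying Lemma 8 and (10), and letting $M\to\infty$, gives $c(N+1)\ge K-\frac12+(N+1)\beta/2$. This yields (c).

*Part (d).* Here $K\ge N$, because $\kappa_N\ln4\ge1$. All releases are at integer times, so a work-conserving algorithm starts tasks only at integer times. Let phase one end at time $t_0$. With probability at least $1-1/\Lambda$, its $K$ long jobs each have two units left, and the algorithm then starts $N$ tasks at $t_0$. Apply Lemma 8 with $\ell=0$ at times decreasing to $t_0$:
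$$cN\ge(1-1/\Lambda)(K+N\beta)\ge K-\tfrac12+N\beta.$$
Now use (8).

*The first bound in (a).* Use a different basic instance, with $N$ single-task jobs at each of the times $0,\dots,M-1$. The total idle time in $[0,M]$ equals the unfinished work at time $M$. By Lemma 8 its expectation is at most $cN$. So some slot $J=(i,i+1)$ has expected idle time at most $cN/M$. Lemma 8 applies on $J$ with $\ell=N$, and (11) holds there. Letting $M\to\infty$ gives $2Nc\ge N\beta/2$. ∎

Taking $\varepsilon=\min\{1/2,\beta^{-1/2}\}$ in Theorem 1 and combining it with Theorem 7(b) gives the following.

**Corollary 9.** *Fix $N\ge2$, and let $\alpha\to\infty$ with $1\le\beta\le\alpha/N$. The optimal randomized competitive ratio $c^*$ on $\mathcal I(\alpha,\beta)$ satisfies*
$$\frac N{N+1}-o(1)\ \le\ \frac{c^*}{\kappa_N\ln\alpha+\beta/2}\ \le\ 1+o(1).$$

## 5 Conclusion

Idling guided by one random number reduces the coefficient of $\beta$ from $1$ to $1/2+\varepsilon$, while keeping the optimal coefficient $\kappa_N$ of $\ln\alpha$. For $\beta\ge1$ and $\alpha\ge N\beta$, the leading terms of our randomized upper and lower bounds differ by a factor $1+1/N$. We have not closed this gap for fixed $N$. We also do not know whether one deterministic algorithm can attain the coefficients $\kappa_N$ and $(1+1/N)/2$ together when $N\ge2$.

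## A Proof of Theorem 6

### A.1 The algorithm

Put $\theta=\beta/m\ge1$ and $h=\beta+2\theta=(m+2)\theta$. A job is *light* if $p_j\le\theta$, and *heavy* otherwise.

Cut each heavy job into consecutive pieces with lengths in $[\theta,h)$. To do this, end a piece at the first permitted interruption point at which its length is at least $\theta$, and merge a final remainder shorter than $\theta$ into the last piece. A piece of length $q$ has *class* $\lfloor q/\theta\rfloor\in\{1,\dots,m+1\}$.

Simulate a work-conserving machine of speed $N$ that receives only the light jobs. Let $S(t)$ be its unfinished work, and let the *clock* $v(t)$ be its total idle time up to $t$. (Idle time left by small jobs is also used as a timer in [6].) The clock *passes* $u$ at the last time $t$ with $v(t)=u$. At that time $S(t)=0$, and the algorithm can recognize it online. The light work released in $[s,t]$ equals
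$$S(t)-S(s^-)+N(t-s)-N(v(t)-v(s)).\tag{12}$$

Pieces are selected in batches. A released, unfinished heavy job is *free* if all its selected pieces have been completed.

> **Algorithm 2: Staggered SRPT.** Keep $N$ *tracks*. Track $i$ has offset $o_i=(i-1)h/N$ and a counter $T_i$, initially $0$. Whenever the clock passes $\min_iT_i$, form a batch:
>
> 1. Consider the $(m+1)N$ free jobs with the least remaining workload, or all free jobs if there are fewer. Find the most frequent class among their next pieces, and select as many of these pieces as possible from that class, up to $N$.
> 2. Complete the batch to $N$ pieces with dummies of the same class, using class $1$ if no job is free. A batch without dummies is *full*.
> 3. Give one piece to each track, with longer pieces going to smaller counters. A piece of length $q$ on track $i$ gets the clock interval $[T_i+o_i,\,T_i+o_i+q)$, and $T_i$ then increases by $q$.
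>
> A non-dummy piece is *issued* when the clock passes the left end of its interval. An available machine starts the earliest issued piece not yet started. If there is none, it starts any waiting light job. Whatever it starts runs to completion.

Each job has at most one selected, uncompleted piece, so the schedule is feasible.

Lengths within a batch differ by less than $\theta$. By induction, Step 3 therefore keeps all counters within $\theta$ of each other. Let $0=\tau_0<\tau_1<\cdots$ be the clock values at which batches are formed. Then $\theta\le\tau_{k+1}-\tau_k\le h$. Moreover, $\tau_{k+1}-\tau_k$ is at most twice the length of the shortest piece of batch $k$.

Below, "piece" means a non-dummy piece, and $\sigma_k$ is the time at which piece $k$ is issued.

### A.2 Two properties of the batches

**Lemma 10.** *Piece $k$ starts by time $\sigma_k+\theta$.*

**Proof.** The clock runs at rate at most $1$, so the intervals $[\sigma_k,\sigma_k+q_k)$ of one track are disjoint. Use induction in the order of issue. Suppose that $k$ has not started by $\sigma_k+\theta$. Only earlier pieces start during $[\sigma_k,\sigma_k+\theta]$, and all light jobs started before $\sigma_k$ finish by $\sigma_k+\theta$. So $N$ earlier pieces are running at that time. By induction, each such piece $l$ satisfies $\sigma_l\le\sigma_k<\sigma_l+q_l$. Together with $k$, this gives $N+1$ intervals containing $\sigma_k$, a contradiction. ∎

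Define the progress of piece $k$ in real time and in clock time by
$$g_k(t)=\min\{q_k,(t-\sigma_k)^+\},\qquad\gamma_k(t)=\min\{q_k,(v(t)-v(\sigma_k))^+\}.$$
Put $G=\sum_kg_k$, $\Gamma=\sum_k\gamma_k$ and $Q(t)=\sum_{k:\sigma_k\le t}(q_k-\gamma_k(t))$. Then $\Gamma\le G$, and $\Gamma(t)-\Gamma(s)\le N(v(t)-v(s))$ for $s\le t$. The slope of $G$ is at most $N$. So, by Lemma 10, the work actually done on pieces by time $t$ lies between $G(t)-N\theta$ and $G(t)$.

**Lemma 11.** *At all times, $Q(t)\le(N+1)h/2+N\theta$.*

**Proof.** Let $r(u)$ be the distance from $u$ to the smallest $\tau_k>u$, and write $v=v(t)$. Just before batch $k$, all counters lie in $[\tau_k,\tau_k+\theta]$. So track $i$ contributes at most $r(v-o_i)+\theta$ to $Q(t)$.

Let $v\in[\tau_k,\tau_{k+1})$, and suppose that exactly $j$ of the points $v-o_i$ lie in this interval. Their $r$-values are at most $h$ and are spaced $h/N$ apart. They therefore sum to at most $\frac hN(N+\dots+(N-j+1))$. The $i$-th of the remaining points lies below $\tau_k$ by at most $ih/N$, so its $r$-value is at most $ih/N$. The total is at most $\frac hN(1+\dots+N)=(N+1)h/2$. ∎

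### A.3 Light jobs

Let $B(t)$ be the total workload of the released light jobs that have not started. Suppose $B(t)>0$, and let $s$ start the maximal interval containing $t$ on which $B>0$. All machines are busy during $[s,t]$. They spend at most $N\theta$ on light jobs started before $s$, and at most $G(t)-G(s)+N\theta$ on pieces. By (12),
$$\begin{aligned}B(t)&\le S(t)-N(v(t)-v(s))+G(t)-G(s)+2N\theta\\&\le S(t)+G(t)-\Gamma(t)+2N\theta.\end{aligned}$$

The benchmark holds at least $S(t)$ light work, so $S\le\theta n^\circ$ and $\int S\,dt\le\theta F^\circ$.

For each piece, the integral of $q_k-g_k$ over $t\ge\sigma_k$ is $q_k^2/2$. The integral of $q_k-\gamma_k$ over those $t\ge\sigma_k$ with $S(t)=0$ is also $q_k^2/2$. Since $S>0$ for a total time of at most $P/N$, Lemma 11 gives
$$\int(G-\Gamma)\,dt=\int_{\{S>0\}}Q\,dt\le\Big(\frac{N+1}{2N}h+\theta\Big)P.$$

Finally, $B>0$ for a total time of at most $P/N$. Workloads are at least $1$, so at most $B(t)$ light jobs wait at time $t$. The total response time of the light jobs is therefore at most
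$$P+\int B\,dt\le\Big(\frac{N+1}{2N}\beta+6\theta+1\Big)F^*.\tag{13}$$

### A.4 Heavy jobs

A piece selected at clock value $\tau$ is issued at a clock value of at most $\tau+\theta+h$. By Lemma 10, it finishes at a clock value of at most $\tau+3h$. Batches are at least $\theta$ apart on the clock. Hence at any time only $O(mN)$ released, unfinished heavy jobs are not free.

For $x\ge\theta$, let $Y_x(t)$ be the remaining work of the free $x$-small jobs. Let $s\le t$ be the last time at which a batch was formed while fewer than $(m+1)N$ such jobs were present. If there is no such time, start instead from the empty system at $s=0$.

Every later batch up to time $t$ is full, by the pigeonhole principle, and uses only $x$-small jobs. Before these batches all counters are at most $v(s)+2h$, and after them all counters are at least $v(t)$. So they select at least $N(v(t)-v(s))-2Nh$ work.

That work, together with $Y_x(t)$, comes from two sources. The first is $O(mN)$ jobs present at $s$, free or not, each with at most $x$ unselected work. The second is the heavy jobs of workload at most $x$ released in $[s,t]$. Since $S(s^-)=0$, (12) shows that the second source supplies at most $A_x[s,t]-N(t-s)+N(v(t)-v(s))$. Using $h\le(m+2)x$ and (1), we obtain
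$$Y_x(t)\le W_x^\circ(t)+O(mNx).$$

Apply Lemma 4(a) to the remaining workloads of the free jobs, which lie in $[\theta,\alpha]\subseteq[1,\alpha]$. Each range $(x/2,x]$ contains $O(mN)$ of the resulting values $x_k$. So the number of released, unfinished heavy jobs is at most
$$n^\circ(t)+O(mN\log2\alpha).\tag{14}$$

Let $E$ be the set of times at which $S>0$ or the latest batch is full. A full batch of total length $y$ is followed by the next batch within clock time $2y/N$. So $E$ has measure at most $3P/N$. By (14), heavy jobs cost at most $F^\circ+O(m\log2\alpha)P$ during $E$.

Outside $E$ the clock runs at rate $1$, and the cost of the heavy jobs has three parts.

- Jobs that are not free cost at most $3h$ per piece.
- A job that has become free since the latest batch costs at most $h$ before the next batch. This happens at most once per piece.
- If the latest batch selected $b<N$ pieces, at most $(m+1)b$ jobs were free when it was formed. Until the next batch, they cost at most $2(m+1)$ times the work selected.

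There are at most $P/\theta$ pieces, so these three parts sum to $O(m)P$. The heavy jobs thus cost $O(m\log2\alpha)F^*$ in total. Adding (13) proves the stated ratio. Taking $m=\max\{1,\lfloor\sqrt{\beta/\log_22\alpha}\rfloor\}$ gives the last claim of the theorem. ∎
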